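# Adaptivity and quantum queries help only polynomially in tolerant testing of symmetric noise-stable classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a class of functions $f:\{+1,-1\}^n\to\{+1,-1\}$ *symmetric* if it is closed under permuting and negating variables. Call it *noise-stable* if the noise sensitivity of its members tends to zero with the noise rate, uniformly in $n$. Signed majorities have both properties, and Ron and Servedio showed that adaptive testers for them are exponentially more efficient than non-adaptive ones.

We show that no such gap occurs, for any symmetric noise-stable class, once the tester must tolerate a constant fraction of errors.

- (Simulation) A $q$-query tolerant tester for such a class, even an adaptive quantum one, can be replaced by a classical non-adaptive tester making $\mathrm{poly}(q)$ queries. The two distance thresholds move by an arbitrarily small constant. The polynomial depends only on this constant and on the stability of the class.
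- (Characterization) The quantum and classical query complexities of estimating the distance to such a class are both polynomially related, up to changes in the constant accuracy, to one combinatorial quantity. It is the least $m$ such that randomly merging the variables into $m$ groups preserves the distance of every function to the class.
- (Lower bounds) If all members of such a class are $\Omega(1)$-far from $k$-juntas, then tolerant testing with small constant thresholds requires $\Omega(k^{1/8})$ quantum queries. If in addition the noise sensitivity decays polynomially, then standard classical testing requires $k^{\Omega(1)}$ non-adaptive queries and $\Omega(\log k)$ adaptive queries.

All three results rest on one fact. After smoothing and randomized rounding, no $q$-query algorithm can tell whether the variables of a function were randomly permuted or randomly merged into $O(q^8)$ groups, with random signs in both cases.

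## 1 Introduction

### 1.1 Background and motivation

The role of adaptivity in testing dense graphs is well understood. Goldreich and Trevisan [12] showed that any tester can be replaced, at quadratic cost, by one that inspects a random induced subgraph. This canonical tester underlies the characterization of the constant-query testable graph properties [2]. Quantum queries also give at most a polynomial advantage for such properties [4].

Boolean functions behave differently, even when the property is invariant under all symmetries of the cube. Halfspaces are testable with a number of queries independent of $n$ [15]. The subclass of *signed majorities* $\mathrm{sign}(\sum_i\sigma_ix_i)$, $\sigma_i\in\{+1,-1\}$, is not [16]. Ron and Servedio [20] proved that this subclass can be tested with $\mathrm{poly}(\log n)$ adaptive queries but requires $\Omega(n^{1/12})$ non-adaptive ones. A similar gap was later found for monotonicity of halfspaces [10]. Hence the Goldreich–Trevisan theorem has no direct analogue even for simple geometric classes, and characterizing the testable properties of Boolean functions is a recognized challenge [8].

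The result of [20] raises two questions. What makes a class such as signed majorities harder to test than halfspaces? And when can adaptivity remove that hardness?

The algorithm of [20] suggests where to look. It passes to smaller and smaller subcubes near the boundary of the halfspace, so it relies on the values of $f$ on a set of tiny measure. A *tolerant* tester [18] must also accept functions that are close to the class, and cannot trust such a set. We answer both questions for tolerant testing of all symmetric noise-stable classes.

### 1.2 Our results: a simulation theorem, a characterization, and lower bounds

An *$(\epsilon_1,\epsilon_2)$-tester* for a class $\mathcal C$ distinguishes $\mathrm{dist}(f,\mathcal C)\le\epsilon_1$ from $\mathrm{dist}(f,\mathcal C)>\epsilon_2$. Standard testing is the case $\epsilon_1=0$.

The noise sensitivity $\mathrm{NS}_\delta(g)$ is the probability that $g$ changes value when each bit of a uniform input is flipped independently with probability $\delta$. We call $g$ *$(\delta,\gamma)$-stable* if $\mathrm{NS}_\delta(g)\le\gamma$. A class is $(\delta,\gamma)$-stable if all its members are.

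A family $(\mathcal C_n)$ is *noise-stable* if for every $\gamma>0$ there is one $\delta>0$ that works for all $n$. Examples are arbitrary subclasses of halfspaces [19], of polynomial threshold functions of fixed degree [11], of Boolean combinations of a fixed number of these, and of functions of bounded total influence.

Throughout, $0<\delta,\gamma\le1/2$, $q\ge1$, and
$$D=\lceil\delta^{-1}\ln(1/\gamma)\rceil .$$
The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise. Our main result is the following.

**Theorem 1** *Let $\mathcal C$ be a symmetric class that has a $q$-query quantum $(\epsilon_1,\epsilon_2)$-tester, where $\epsilon_1\ge6\gamma$.*

1. *If $\mathcal C$ is $(\delta,\gamma)$-stable, then it has a classical non-adaptive $(\epsilon_1-6\gamma,\epsilon_2+6\gamma)$-tester that makes $O_{\delta,\gamma}(1)\cdot q^{O(D)}$ queries.*
2. *With no stability assumption on $\mathcal C$, the same tester is correct on all $(\delta,\gamma)$-stable inputs.*

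Classical adaptive testers are a special case of quantum testers. For a noise-stable family and a constant $\epsilon_1>0$, we may take $\gamma$ to be an arbitrarily small constant, and then $D$ is constant too.

Tolerance cannot be dropped from this statement, by [20]. Neither can stability. Fourier sampling gives a constant-query tolerant quantum tester for the class of parities of size $\lfloor n/2\rfloor$ and their negations, whereas classical testers need $\Omega(n)$ queries [6]. See also [21] for a quantum advantage in tolerant junta testing.

The next theorem identifies what governs the query complexity. A *random $m$-minor* $f\circ\varphi$ of $f$ is obtained by throwing the variables at random into $m$ groups and identifying the variables of each group, with random signs. We view it as a function of $n$ variables, of which at most $m$ are relevant (Definition 3). Let $m_{\mathcal C}(\epsilon)$ be the least $m$ such that every Boolean $f$ satisfies
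$$\Pr_\varphi\big[\,|\mathrm{dist}(f\circ\varphi,\mathcal C)-\mathrm{dist}(f,\mathcal C)|\le\epsilon\,\big]\ge3/4 .$$

**Theorem 2** *Let $\mathcal C$ be symmetric and $(\delta,\gamma)$-stable.*

1. *If a $q$-query quantum algorithm estimates $\mathrm{dist}(f,\mathcal C)$ to within $\epsilon$, then $m_{\mathcal C}(2\epsilon+9\gamma)=O(q^8\gamma^{-16}\delta^{-4})$.*
2. *A classical non-adaptive algorithm estimates $\mathrm{dist}(f,\mathcal C)$ to within $\epsilon+2\gamma$ using $O\big((m_{\mathcal C}(\epsilon)+1)^D/\gamma^2\big)$ queries.*

So fix a symmetric noise-stable family and any $t=t(n)\ge2$. Distances can be estimated to every constant accuracy $\epsilon$ with $t^{O_\epsilon(1)}$ queries if and only if $m_{\mathcal C_n}(\epsilon)\le t^{O_\epsilon(1)}$ for every constant $\epsilon>0$. This holds in the non-adaptive, adaptive and quantum models alike. Taking $t=2$ characterizes constant query complexity, and taking $t=\log n$ characterizes polylogarithmic query complexity.

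A minor is a junta, so a class that stays away from juntas must be hard.

**Theorem 3** *Let $\mathcal C$ be symmetric and $(\delta,\gamma)$-stable. Suppose every member of $\mathcal C$ is $\epsilon$-far from every $k$-junta, where $\epsilon>9\gamma$. Then any quantum $(4\gamma,\epsilon-5\gamma)$-tester for $\mathcal C$ makes $\Omega(\gamma^2\sqrt\delta\,k^{1/8})$ queries.*

For large $n$, signed majorities are $1/5$-far from $\lfloor n/2\rfloor$-juntas, by the central limit theorem. They also satisfy $\mathrm{NS}_\delta=O(\sqrt\delta)$ [19]. Hence for $\tau\le2/25$, a quantum $(\tau,1/10)$-tester for them needs $\Omega(\tau^3n^{1/8})$ queries. The polylogarithmic bound of [20] is therefore unattainable even at tolerance $n^{-1/25}$.

Theorem 3 is polynomial in $\gamma$ and $\delta$, so it also has consequences for standard testing.

**Theorem 4** *Let $\mathcal C$ be symmetric, and suppose every member is $\epsilon$-far from every $k$-junta, where $\epsilon>0$. Suppose also that $\mathrm{NS}_\delta(g)\le S\delta^\alpha$ for all $g\in\mathcal C$ and all $\delta$, where $S\ge1$ and $0<\alpha\le1$. Then a classical $(0,\epsilon/2)$-tester for $\mathcal C$ makes $\Omega_{S,\alpha,\epsilon}(k^{\alpha/28})$ queries if it is non-adaptive, and at least $(\alpha/28)\log_2k-O_{S,\alpha,\epsilon}(1)$ queries in general.*

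For signed majorities this exponent is weaker than the $1/12$ of [20]. What Theorem 4 adds is that the lower bound needs no linear structure: symmetry, polynomial stability and distance from juntas suffice. It applies, for example, to every symmetric class of fixed-degree polynomial threshold functions that are far from juntas.

Our results concern queries and not running time. They use closure under negations, so they do not cover classes that are invariant only under permutations. We do not know whether the exponent in Theorem 1 must grow with $D$.

### 1.3 The ideas behind the proofs

Chailloux [9], sharpening a theorem of Aaronson and Ambainis [1], dequantized algorithms for fully symmetric problems. He replaced a random permutation of the input positions by a random map of small range, which few quantum queries cannot detect (cf. Zhandry [22]). The result of [4] on graph properties builds on this argument. These works are the closest to ours, and we follow the same plan with a permutation $\pi$ of the *variables*.

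The difficulty is that one query to $f(x_{\pi(1)},\dots,x_{\pi(n)})$ involves all $n$ values of $\pi$, so query lower bounds for $\pi$ say nothing. Indeed, the tester of [20] distinguishes majority from its minors on $n/2$ variables with polylogarithmically many queries.

Tolerance lets us replace $f$ by a randomized rounding of a smooth function $H$, whose gradient and Hessian have bounded Euclidean norm everywhere. We then consider *erasing* a variable, that is, setting it to $0$ in the multilinear extension of $H$. Because variables carry random signs, restoring one has no first-order effect. Its second-order effect on the acceptance probability is $\mathrm{poly}(q)/n$ on average.

The key observation is that the sum of these effects has the same algebraic form as an acceptance probability, now with access to the gradient of $H$. The bound can therefore be applied to itself. It follows that two restored variables interact by only $\mathrm{poly}(q)/n^2$ on average, even when both read the same bit of the query. A random $m$-minor merges about $n^2/m$ pairs, and so it goes unnoticed when $m$ is a large enough polynomial in $q$.

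It remains to simulate the tester on the minor. Learning the minor with small average error is not enough, since an adaptive algorithm may seek out the rare points where the hypothesis is wrong. We therefore take $H$ to be an exact function of two low-degree polynomials, whose minors can be learned with small error at every point.

Several ingredients are borrowed. Random partitions of the variables appear in Peres's work on noise sensitivity [19]. Our first estimate is a second-order form of the hybrid argument of [5]. Purifying a random oracle is standard; see [3, 23]. Cutting off a polynomial where its derivatives are large is in the spirit of Kane [13], and the learning step is the low-degree algorithm [14].

## 2 Preliminaries

### 2.1 Classes, testers and minors

Write $\mathcal X=\{+1,-1\}^n$. Inner products and $L^p$ norms of functions refer to the uniform measure on $\mathcal X$. All classes are nonempty.

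**Definition 1 (Distance)** For $G:\mathcal X\to\mathbb R$ let $\mathrm{dist}(G,\mathcal C)=\min_{g\in\mathcal C}(1-\langle G,g\rangle)/2$. For Boolean $G$ this is relative Hamming distance. We say *$\epsilon$-far* for distance greater than $\epsilon$.

Clearly
$$|\mathrm{dist}(G,\mathcal C)-\mathrm{dist}(G',\mathcal C)|\le\|G-G'\|_1/2. \tag{1}$$

**Definition 2 (Algorithms)** A *$q$-query quantum algorithm* is a finite-dimensional unitary circuit with $q$ calls to the map $|x,b\rangle\mapsto|x,b\cdot f(x)\rangle$, followed by a measurement. We also allow random mixtures of such circuits. Testers and estimators must succeed with probability at least $2/3$.

**Definition 3 (Random minors)** Give each $i\in[n]$ an independent uniform color in $[m]$. Assign distinct, uniformly random elements of $[n]$ to the colors that occur, and let $\pi(i)$ be the element assigned to the color of $i$. With independent uniform signs $s_i$, the *random $m$-minor map* is
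$$\varphi(x)=(s_1x_{\pi(1)},\dots,s_nx_{\pi(n)}).$$
We write $\sigma$ for the map of the same form in which $\pi$ is a uniform permutation. A class is *symmetric* if it is closed under $g\mapsto g\circ\sigma$ for every such $\sigma$.

All colors are distinct except with probability at most $n^2/(2m)$. Conditioned on this event, $\varphi$ is distributed as $\sigma$. In particular $m_{\mathcal C}(\epsilon)$ is finite for symmetric $\mathcal C$.

### 2.2 Fourier analysis and noise

We identify $G:\mathcal X\to\mathbb R$ with its multilinear extension $\sum_S\widehat G(S)\chi_S$, where $\chi_S(y)=\prod_{i\in S}y_i$. We write $\partial_i$ and $\partial_S$ for its partial derivatives, and $G^{\le D}$ for its part of degree at most $D$.

Let $T_rG(y)=G(ry)$, $\rho=1-2\delta$ and $T=T_\rho$. Thus $TG(x)$ is the mean of $G$ at a *noisy copy* of $x$, in which each bit is flipped with probability $\delta$.

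For Boolean $g$ we have $\|g-Tg\|_1=1-\langle g,Tg\rangle=2\,\mathrm{NS}_\delta(g)$. Since $T$ is self-adjoint, every $(\delta,\gamma)$-stable $\mathcal C$ and Boolean $f$ satisfy
$$|\mathrm{dist}(Tf,\mathcal C)-\mathrm{dist}(f,\mathcal C)|\le\gamma. \tag{2}$$

We use hypercontractivity in two standard forms [17, Chapters 9 and 10]. If $p$ has degree at most $D$, then
$$\mathrm E[p^4]\le9^D\,\mathrm E[p^2]^2,\qquad T(p^4)(x)\le(9/\delta)^D\big(T(p^2)(x)\big)^2\quad\text{for all }x\in\mathcal X. \tag{3}$$
The second inequality is the $(2,4)$ inequality for the product distribution of a noisy copy of $x$.

## 3 Technical Claims on Smoothing and Rounding

**Definition 4 (Smoothness)** For $\lambda\ge1$, a function $H:\mathcal X\to[-1,1]$ is *$\lambda$-smooth* if at every point of $\mathcal X$,
$$\sum_i(\partial_iH)^2\le\lambda^2\qquad\text{and}\qquad\sum_{i\ne j}(\partial_i\partial_jH)^2\le\lambda^4 .$$

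The value of a multilinear polynomial at $y\in[-1,1]^n$ is its average under the product distribution with mean $y$. By convexity, these two bounds and the bound $|H|\le1$ hold on all of $[-1,1]^n$.

**Lemma 1** *For all $u:\mathcal X\to\mathbb R$ and $x\in\mathcal X$ we have $\sum_S\delta^{|S|}(\partial_STu(x))^2\le T(u^2)(x)$. In particular, $Tf$ is $\sqrt{2/\delta}$-smooth for Boolean $f$.*

**Proof:** Expand $u(y)=\sum_S(\partial_Su)(\rho x)\prod_{i\in S}(y_i-\rho x_i)$. When $y$ is a noisy copy of $x$, these products are orthogonal. Hence
$$T(u^2)(x)=\sum_S(1-\rho^2)^{|S|}\big((\partial_Su)(\rho x)\big)^2 .$$
Now use $\partial_STu(x)=\rho^{|S|}(\partial_Su)(\rho x)$ and $1-\rho^2\ge\delta$. ■

We round real-valued functions in a way that is convenient for quantum algorithms. Let $K=\lceil4/\gamma^2\rceil$.

**Definition 5 (Rounding)** For $G:\mathcal X\to[-1,1]$, the random Boolean function $\mathrm{Rnd}(G)$ is generated independently at each $x$ as follows. Toss $K$ independent $\pm1$ coins of mean $\sin G(x)$. Clip their average to $[-\sin1,\sin1]$ and take its arcsine. Output $+1$ if the result exceeds a uniform threshold in $[-1,1]$, and $-1$ otherwise.

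The clipped arcsine is $2$-Lipschitz, so $|\mathrm E[\mathrm{Rnd}(G)(x)]-G(x)|\le2/\sqrt K\le\gamma$. Put
$$n_0=\delta^{-1}\ln(100/\gamma^2)\le10/(\delta\gamma).$$

**Lemma 2** *Let $\mathcal C$ be $(\delta,\gamma)$-stable, not necessarily symmetric, and let $n\ge n_0$. For every $G:\mathcal X\to[-1,1]$, with probability at least $0.99$,*
$$|\mathrm{dist}(\mathrm{Rnd}(G),\mathcal C)-\mathrm{dist}(G,\mathcal C)|\le3\gamma .$$

**Proof:** Let $\xi(x)=\mathrm{Rnd}(G)(x)-\mathrm E[\mathrm{Rnd}(G)(x)]$. These values are independent and centered, with variance at most $1$. So $\mathrm E[\widehat\xi(S)^2]\le2^{-n}$, and
$$\mathrm E\|T\xi\|_2^2\le\Big(\frac{1+\rho^2}2\Big)^n\le e^{-\delta n}\le\frac{\gamma^2}{100}.$$
Thus $\|T\xi\|_2\le\gamma$ with probability at least $0.99$. In that case every $g\in\mathcal C$ satisfies
$$|\langle\xi,g\rangle|\le\|T\xi\|_2+\|\xi\|_\infty\|g-Tg\|_1\le5\gamma .$$
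Adding the bias of the rounding gives $|\langle\mathrm{Rnd}(G)-G,g\rangle|\le6\gamma$. ■

The last claim of this section says that smoothing almost commutes with taking a random minor.

**Lemma 3** *For Boolean $f$ and a random $m$-minor map $\varphi$,*
$$\mathrm E\,\|(Tf)\circ\varphi-T(f\circ\varphi)\|_2^2\le\frac2{\delta\sqrt m}.$$

**Proof:** We have $\chi_S\circ\varphi=\chi_S(s)\chi_{S'}$, where $|S'|\le|S|$ is the number of colors that occur an odd number of times in $S$. Averaging over $s$ removes the cross terms, so the left side equals
$$\sum_S\widehat f(S)^2\,\mathrm E\big[(\rho^{|S'|}-\rho^{|S|})^2\big]\le\max_S\big(\mathrm E[\rho^{|S'|}]-\rho^{|S|}\big).$$

Give each color an independent $\pm1$ value of mean $\rho$, and let $Z$ be the average of these $m$ values. Consider the product over $i\in S$ of the value of the color of $i$. Computing its expectation in the two possible orders gives $\mathrm E[\rho^{|S'|}]=\mathrm E[Z^d]$, where $d=|S|$.

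We claim that $|Z^d-\rho^d|\le2|Z-\rho|/\delta$. This is trivial if $|Z-\rho|>\delta$. Otherwise $|Z|\le1-\delta$, and the claim follows from $d(1-\delta)^{d-1}\le1/\delta$. Finally, $\mathrm E|Z-\rho|\le1/\sqrt m$. ■

## 4 Smooth Functions Are Indistinguishable from Their Random Minors

For an algorithm $\mathcal A$ and $G:\mathcal X\to[-1,1]$, let $\mathrm{acc}(G)$ be the probability that $\mathcal A$ accepts $\mathrm{Rnd}(G)$. This section proves our main technical result.

**Theorem 5** *Let $H$ be $\lambda$-smooth, let $\mathcal A$ be a $q$-query quantum algorithm, and put $L=2qK\lambda$. For a uniform signed permutation $\sigma$ and a random $m$-minor map $\varphi$,*
$$\big|\mathrm E[\mathrm{acc}(H\circ\sigma)]-\mathrm E[\mathrm{acc}(H\circ\varphi)]\big|\le576\,(L^8/m)^{1/3}.$$

### 4.1 Chains

A *column* is a function $c:\mathcal X\to[-1,1]$. It specifies the value that one variable of $H$ receives on each possible query. A *configuration* is a tuple $z=(z_1,\dots,z_n)$ of columns, and $z(x)=(z_1(x),\dots,z_n(x))$. We write $z^{j\leftarrow c}$ for $z$ with its $j$-th column replaced by $c$.

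**Definition 6 (Gates and chains)** A *gate* is a finite block-diagonal matrix
$$O(z)=\bigoplus_wB_w(z(x_w)).$$
Here each $x_w\in\mathcal X$ is fixed. Each $B_w(y)$ is a complex matrix, not necessarily square, whose entries are multilinear polynomials in $y$, and whose operator norm is at most $1$ on $[-1,1]^n$. The gate has *slope $\ell$* if the first inequality below holds for all $w$ and all $y\in[-1,1]^n$. It also has *curvature $\kappa$* if the second does:
$$\sum_j\|\partial_jB_w(y)\|^2\le\ell^2,\qquad\sum_{i\ne j}\|\partial_i\partial_jB_w(y)\|^2\le\kappa^2\ell^2 .$$
A *chain of length $L$* is a product of gates $\Phi(z)=O_h(z)\cdots O_1(z)$ that is a $1\times1$ matrix, with slopes $\ell_t$ satisfying $\sum_t\ell_t\le L$. It has curvature $\kappa$ if all its gates do.

A fixed matrix of norm at most $1$ is a gate of slope $0$. In particular, coordinates may be reordered freely between gates.

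**Lemma 4** *In the setting of Theorem 5, the function $z\mapsto\mathrm{acc}(H\circ z)$ is an average of pointwise limits of chains of length $L$ and curvature $\lambda$. Moreover, for all $G,G':\mathcal X\to[-1,1]$,*
$$|\mathrm{acc}(G)-\mathrm{acc}(G')|\le2qK\|G-G'\|_\infty. \tag{4}$$

**Proof:** Fix the circuit used by $\mathcal A$ and the thresholds in Definition 5; we average over them at the end. Then $\mathrm{Rnd}(G)(x)$ is a fixed function of the $K$ coins at $x$.

Represent each coin by a qubit in the state $(1,1)/\sqrt2$. Let $Y_x$ be half the sum of the Pauli $Y$ matrices on the qubits of $x$, so that $\|Y_x\|=K/2$. Let $W_x=\exp(\mathrm iG(x)Y_x)$. After $W_x$ is applied, measuring these qubits gives independent coins of mean $\sin G(x)$.

A query is a fixed unitary $U=\sum_x|x\rangle\langle x|\otimes U_x$, where $U_x$ acts on the answer register and is controlled by the coins of $x$. The coins serve only as controls, so leaving them unmeasured does not change the acceptance probability.

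Let $W=\prod_xW_x$ and $C=\sum_x|x\rangle\langle x|\otimes W_x$. Then $W^{-1}UW=C^{-1}UC$. Also, $W$ commutes with the other operations of $\mathcal A$ and with its final measurement. We may therefore omit the initial $W$ and replace each query by $C^{-1}UC$.

The acceptance probability is now $\psi^*V^*\Pi V\psi$, for a fixed unit vector $\psi$, a fixed projection $\Pi$, and a circuit $V$. This is a product of fixed matrices of norm at most $1$ and of $4q$ factors $C^{\pm1}$. Replacing $G$ by $G'$ changes each of these factors by at most $(K/2)\|G-G'\|_\infty$ in norm. This proves (4).

For $G=H\circ z$, the factor $C^{\pm1}$ is the limit as $N\to\infty$ of the $N$-th power of the gate with blocks
$$B_x(y)=\frac{I\pm\mathrm iH(y)Y_x/N}{\sqrt{1+K^2/N^2}} .$$
This gate has slope $K\lambda/(2N)$ and curvature $\lambda$. The slopes of the $4qN$ such gates sum to $L$. ■

### 4.2 Restoring one variable, and restoring two

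For a column $c$ define
$$\nabla_j^c\Phi(z)=\tfrac12\Phi(z^{j\leftarrow c})+\tfrac12\Phi(z^{j\leftarrow-c})-\Phi(z^{j\leftarrow0}).$$
This is the effect of giving an erased variable the column $c$ with a random sign. It does not depend on $z_j$.

**Lemma 5** *If $\Phi$ is a chain of length $L$, then $\sum_j\sup_c|\nabla_j^c\Phi(z)|\le8L^2$ for every $z$.*

**Proof:** Fix $z$, $j$ and a column $v$. Write $O_t=O_t(z)$, $O'_t=O_t(z^{j\leftarrow v})$ and $\Delta_t=O'_t-O_t$. Let $\partial_jO_t$ denote the matrix obtained by differentiating each block of the $t$-th gate. By multilinearity, $\Delta_t$ arises from $\partial_jO_t$ by multiplying block $w$ by the scalar $v(x_w)-z_j(x_w)\in[-2,2]$.

Let $O_{<t}=O_{t-1}\cdots O_1$ and $O_{>t}=O_h\cdots O_{t+1}$. These are a column vector and a row vector of norm at most $1$, and neither depends on $j$ or $v$. Expand the product of the matrices $O_t+\Delta_t$, and group the terms by the first and last positions at which $\Delta$ is chosen. This gives
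$$\Phi(z^{j\leftarrow v})=\Phi(z)+\sum_tO_{>t}\Delta_tO_{<t}+R_j(v;z),$$
where
$$R_j(v;z)=\sum_{t<u}O_{>u}\,\Delta_u\,O'_{u-1}\cdots O'_{t+1}\,\Delta_t\,O_{<t}. \tag{5}$$
The terms other than $R_j$ are affine in $v$, so they cancel in $\nabla_j^c$:
$$\nabla_j^c\Phi(z)=\tfrac12R_j(c;z)+\tfrac12R_j(-c;z)-R_j(0;z). \tag{6}$$

Put $a_j=\sum_t\|(\partial_jO_t)O_{<t}\|$ and $b_j=\sum_t\|O_{>t}(\partial_jO_t)\|$. By (5), $|R_j(v;z)|\le4a_jb_j$ for every $v$.

Summing block by block, any vector $\psi$ satisfies $\sum_j\|(\partial_jO_t)\psi\|^2\le\ell_t^2\|\psi\|^2$. The same holds for row vectors. By Minkowski's inequality, $\sum_ja_j^2\le L^2$ and $\sum_jb_j^2\le L^2$. The lemma follows from (6) and Cauchy–Schwarz. ■

We now show that the remainders (5), summed over the variables, form a combination of chains. Lemma 5 can then be applied a second time.

**Lemma 6** *Let $\Phi$ be a chain of length $L$ and curvature $\kappa$, where $1\le\kappa\le L$. For every configuration $z$, every $J\subseteq[n]$, and all columns $c,c'$,*
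$$\Big|\sum_{i,j\in J,\ i\ne j}\nabla_j^{c'}\nabla_i^c\Phi(z)\Big|\le512L^4 .$$

**Proof:** Fix a column $v$ and positions $t<u$. Sum the $(t,u)$ term of $R_i(v;z)$ over $i\in J$, and regard the result as a function of $z$. It vanishes if $\ell_t\ell_u=0$. Otherwise we express it as a matrix product that carries the index $i$ from position $t$ to position $u$:

- Before $t$ and after $u$, keep the original gates.
- At each position $r$ with $t<r<u$, use $\bigoplus_{i\in J}O_r(z^{i\leftarrow v})$. This is a gate of slope $\ell_r$.
- At position $t$, replace each block $B_w(y)$ by the vertical stack of the matrices $(v(x_w)-y_i)\,\partial_iB_w(y)$, $i\in J$.
- At position $u$, do the same with a horizontal stack.

The norm of a stack is at most the Euclidean norm of the list of norms of its parts. Hence a stacked block $\widetilde B$ at position $t$ has norm at most $2\ell_t$. It is multilinear, and
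$$\sum_j\|\partial_j\widetilde B\|^2\le\sum_j\|\partial_jB_w\|^2+4\sum_{i\ne j}\|\partial_i\partial_jB_w\|^2\le(1+4\kappa^2)\ell_t^2 .$$
Dividing by $2\ell_t$ therefore gives a gate of slope $\kappa+\frac12$. The same applies at position $u$. We conclude that, for all $z$,
$$\sum_{i\in J}R_i(v;z)=\sum_{t<u}4\ell_t\ell_u\,\Phi_{t,u,v}(z),$$
where each $\Phi_{t,u,v}$ is a chain of length $L+2\kappa+1\le4L$. The coefficients sum to at most $2L^2$.

By (6), the function $\Gamma=\sum_{i\in J}\nabla_i^c\Phi$ is a linear combination of chains of length $4L$, with coefficients of total absolute value at most $4L^2$. Lemma 5 gives
$$\sum_{j\in J}|\nabla_j^{c'}\Gamma(z)|\le4L^2\cdot8(4L)^2=512L^4 .$$
The terms with $i=j$ vanish, because $\nabla_j^c\Phi$ does not depend on $z_j$. ■

### 4.3 Proof of Theorem 5

View $\sigma$ and $\varphi$ as configurations, with columns $x\mapsto s_ix_{\pi(i)}$. By Lemma 4 it suffices to bound $|\mathrm E\,\Phi(\sigma)-\mathrm E\,\Phi(\varphi)|$ for a chain $\Phi$ of length $L$ and curvature $\lambda\le L$.

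Let $\theta=(L^2/m)^{1/3}$, so that the claimed bound is $576L^2\theta$. Since $|\Phi|\le1$, we may assume $\theta\le1/4$. If $\theta n<1$, the remark after Definition 3 bounds the difference by $n^2/m\le1/(\theta^2m)\le L^2\theta$. So assume $\theta n\ge1$, and put $n'=\lceil\theta n\rceil\le2\theta n\le n/2$.

For a partial map $\pi:[n]\to[n]\cup\{*\}$, let $V(\pi)=\mathrm E_s\Phi(z)$. Here $z_i(x)=s_ix_{\pi(i)}$ if $\pi(i)\ne*$, and $z_i=0$ if $\pi(i)=*$. In the latter case we call $i$ *erased*.

**Step 1: erasing $n'$ variables.** By Lemma 5, every $\pi$ satisfies
$$\sum_i|V(\pi)-V(\pi^{i\leftarrow*})|\le8L^2 .$$
Start from a total map and erase $n'$ uniformly random variables, one at a time. Each is chosen from at least $n/2$ candidates. So the expectation of $V$ changes by at most $16L^2n'/n\le32L^2\theta$. We do this for both $\sigma$ and $\varphi$, at a total cost of $64L^2\theta$.

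**Step 2: $V$ is nearly affine in the multiplicities.** Let $\mu\in\mathbb Z_{\ge0}^n$ have sum $|\mu|\le n$. Say that $\pi$ has *type* $\mu$ if $|\pi^{-1}(l)|=\mu_l$ for all $l\in[n]$. Let $\Psi(\mu)$ be the average of $V$ over the maps of type $\mu$, and let $e_l$ be the $l$-th unit vector.

Suppose $|\mu|+2\le n-n'$, and let $l,l'\in[n]$, possibly equal. Take a uniform $\pi$ of type $\mu$ and a uniform ordered pair $(i,j)$ of distinct erased variables. Setting $\pi(i)=l$, or $\pi(j)=l'$, or both, gives uniform maps of types $\mu+e_l$, $\mu+e_{l'}$ and $\mu+e_l+e_{l'}$ respectively. With $c(x)=x_l$ and $c'(x)=x_{l'}$, it follows that
$$\Psi(\mu+e_l+e_{l'})-\Psi(\mu+e_l)-\Psi(\mu+e_{l'})+\Psi(\mu)=\mathrm E\big[\nabla_j^{c'}\nabla_i^c\Phi(z)\big].$$
There are at least $n'^2$ choices of $(i,j)$. By Lemma 6, with $J$ the set of erased variables, this quantity has absolute value at most
$$\beta:=512L^4/n'^2 .$$

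Let $\overline\Psi(\mu)$ be the average of $\Psi$ over all permutations of the entries of $\mu$. Its second differences obey the same bound. By telescoping, whenever $|\mu|+b\le n-n'$,
$$\Big|\overline\Psi\Big(\mu+\sum_{a=1}^be_{l_a}\Big)-\overline\Psi(\mu)-\sum_{a=1}^b\big(\overline\Psi(\mu+e_{l_a})-\overline\Psi(\mu)\big)\Big|\le\binom b2\beta \tag{7}$$
for any $l_1,\dots,l_b$, distinct or not.

**Step 3: splitting the groups.** Suppose $|\mu|+b\le n-n'$ and $\mu_{l_1}=0$. At least $b$ entries of $\mu$ vanish, so we can extend $l_1$ to a list $l_1,\dots,l_b$ of distinct zero positions. By symmetry, the values $\overline\Psi(\mu+e_{l_a})$ are all equal. Applying (7) to the lists $(l_1,\dots,l_1)$ and $(l_1,\dots,l_b)$ gives
$$\Big|\overline\Psi(\mu+be_{l_1})-\overline\Psi\Big(\mu+\sum_ae_{l_a}\Big)\Big|\le b(b-1)\beta .$$
In words, splitting an entry $b$ into $b$ ones changes $\overline\Psi$ by at most $b(b-1)\beta$.

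After Step 1, both random partial maps have laws that are invariant under permutations of the domain and of the range. For $\sigma$, the expectation of $V$ is therefore the value of $\overline\Psi$ at a $0/1$ vector with $n-n'$ ones. For $\varphi$ it is $\mathrm E\,\overline\Psi(\mu)$, where the nonzero entries of $\mu$ are the sizes of the color classes among the $n-n'$ remaining variables.

Two given variables share a color with probability $1/m$, so $\mathrm E\sum_l\mu_l(\mu_l-1)\le n^2/m$. Splitting the entries one at a time shows that the two expectations differ by at most
$$\frac{\beta n^2}m\le\frac{512L^4}{\theta^2m}=512L^2\theta .$$
Together with Step 1, this proves the theorem. ■

## 5 A Non-Adaptive Tester with Polynomial Overhead

### 5.1 Overview

This section proves Theorem 1. We define a smooth function $H$ close to $Tf$, and learn $H\circ\varphi$ in the supremum norm. We then run the given tester on a rounding of the hypothesis, which needs no further queries to $f$.

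Let $\mathrm{clip}(a)$ be the point of $[-1,1]$ nearest to $a$. Fix a function $\Theta:\mathbb R^2\to[-1,1]$, depending only on $\gamma$, that has bounded continuous first and second derivatives and satisfies
$$|\Theta(a,b)-\mathrm{clip}(a)|\le\gamma\ \text{ if }b\le1/\gamma,\qquad\Theta(a,b)=0\ \text{ if }b\ge2/\gamma .$$
For instance, multiply a smoothing of $\mathrm{clip}(a)$ by a smooth cutoff in $b$. Given a Boolean $f$, define on $\mathcal X$
$$p=f^{\le D},\qquad P=Tp,\qquad Q=T(p^2),\qquad H=\Theta(P,Q).$$
Both $P$ and $Q$ have degree at most $2D$. The role of $Q$ is to switch $H$ off wherever the derivatives of $P$ or $Q$ are large.

**Lemma 7** *We have $\|H-Tf\|_1\le4\gamma$. Also, $H$ is $\lambda$-smooth for some $\lambda$ that depends only on $\delta$ and $\gamma$.*

**Proof:** Since $Q\ge0$ and $\mathrm E[Q]\le1$, we have $\Pr[Q>1/\gamma]\le\gamma$. Hence $\|H-\mathrm{clip}(P)\|_1\le3\gamma$. Moreover $\|\mathrm{clip}(P)-Tf\|_1\le\|P-Tf\|_2\le\rho^D\le\gamma$. This proves the first statement.

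For the second, fix $x\in\mathcal X$. As $Q$ is $T$ applied to a nonnegative function, $Q(x')\ge\delta Q(x)$ whenever $x$ and $x'$ are neighbors. So if $Q(x)\ge2/(\gamma\delta^2)$, then $H$ vanishes within Hamming distance $2$ of $x$. In that case its first and second derivatives at $x$ are zero.

Otherwise $T(p^2)(x)=O_{\delta,\gamma}(1)$, and by (3) also $T(p^4)(x)=O_{\delta,\gamma}(1)$. Write $F=(P,Q)$. Lemma 1, applied to $p$ and to $p^2$, gives
$$\sum_{|S|\le2}|\partial_SF(x)|^2=O_{\delta,\gamma}(1).$$
For $v,a,b,c\in\mathbb R^2$, the bounds on the derivatives of $\Theta$ imply
$$|\Theta(v+a+b+c)-\Theta(v+a)-\Theta(v+b)+\Theta(v)|=O_\gamma(|c|+|a||b|).$$
Apply this to the values of $F$ on the face through $x$ in directions $i$ and $j$. There $|a|=2|\partial_iF(x)|$, $|b|=2|\partial_jF(x)|$ and $|c|=4|\partial_i\partial_jF(x)|$. Using also that $\Theta$ is Lipschitz, we obtain at $x$
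$$|\partial_iH|=O_\gamma(|\partial_iF|),\qquad|\partial_i\partial_jH|=O_\gamma\big(|\partial_i\partial_jF|+|\partial_iF||\partial_jF|\big).$$
Squaring and summing completes the proof. ■

### 5.2 Two subroutines

#### 5.2.1 Evaluating the polynomials at a random point

**Lemma 8** *For $0<\eta<1$ there is a non-adaptive procedure that, given $x$, makes $(2^D/\eta)^{O(1)}$ queries to $f$ and outputs numbers $\widetilde P(x)$ and $\widetilde Q(x)$ with*
$$\mathrm E|\widetilde P(x)-P(x)|\le\eta,\qquad\mathrm E|\widetilde Q(x)-Q(x)|\le\eta .$$
*The expectations are over a uniform $x$ and the coins of the procedure.*

**Proof:** We first estimate $p$. Let $\zeta=\eta/9$ and $M=\lceil\log_2(24^D/\zeta)\rceil$. For $0\le j\le M$, write the Lagrange polynomial of the node $j/M$ as
$$\prod_{0\le i\le M,\ i\ne j}\frac{Mt-i}{j-i}=\sum_{k=0}^Mc_{j,k}t^k .$$
For $d\le M$, the sum $\sum_jc_{j,k}(j/M)^d$ equals $1$ if $k=d$ and $0$ otherwise. Also
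$$\sum_{j,k}|c_{j,k}|\le\sum_j\frac{(2M)^M}{j!\,(M-j)!}=\frac{(4M)^M}{M!}\le12^M .$$

Put $r_j=j/(24M)$ and $a_j=\sum_{k\le D}24^kc_{j,k}$. Then
$$A:=\sum_j|a_j|\le24^D12^M=(2^D/\eta)^{O(1)}.$$
The sum $\sum_ja_jr_j^d$ equals $1$ for $d\le D$ and $0$ for $D<d\le M$. For $d>M$ its absolute value is at most $A\cdot24^{-M}\le\zeta$. By Parseval's identity, $\|\sum_ja_jT_{r_j}f-p\|_2\le\zeta$.

Estimate each $T_{r_j}f(y)$ by averaging $f$ over $\lceil(A/\zeta)^2\rceil$ independent $r_j$-correlated copies of $y$. This yields an estimate $\widetilde p(y)$ with $\mathrm E[(\widetilde p(y)-p(y))^2]\le4\zeta^2$ for uniform $y$. By Cauchy–Schwarz, $\mathrm E|\widetilde p(y)^2-p(y)^2|\le2\zeta(2+2\zeta)\le8\zeta$.

Now draw $\lceil9^D/\zeta^2\rceil$ independent noisy copies $y$ of $x$. Each is marginally uniform. Let $\widetilde P(x)$ and $\widetilde Q(x)$ be the averages of $\widetilde p(y)$ and $\widetilde p(y)^2$. With the exact $p$ in place of $\widetilde p$, the expected errors would be at most $\zeta$, by (3). The total expected errors are thus at most $9\zeta=\eta$. ■

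#### 5.2.2 Learning a minor at every point

**Lemma 9** *For $0<\eta<1$ there is a non-adaptive procedure that draws a random $m$-minor map $\varphi$, makes $O_\gamma(1)\cdot((m+1)^D/\eta)^{O(1)}$ queries to $f$, and outputs $G:\mathcal X\to[-1,1]$ with $\mathrm E\|G-H\circ\varphi\|_\infty\le\eta$.*

**Proof:** The functions $P\circ\varphi$ and $Q\circ\varphi$ have degree at most $2D$ in at most $m$ known variables. So their Fourier supports lie in a known family of at most $B=(m+1)^{2D}$ sets.

Draw uniform points $x^1,\dots,x^N$, and run Lemma 8 with accuracy $\zeta$ at each $\varphi(x^t)$. For each $S$ in the family, estimate $\widehat{Q\circ\varphi}(S)$ by
$$\frac1N\sum_t\widetilde Q(\varphi(x^t))\,\chi_S(x^t),$$
and do the same for $P$.

Because of the random signs in $\varphi$, each $\varphi(x^t)$ is marginally uniform. Moreover $\mathrm E[P^2]\le1$ and $\mathrm E[Q^2]\le9^D$. Hence each estimate has expected error at most $\zeta+3^D/\sqrt N$, where the expectation includes $\varphi$. Take $N=\lceil9^D/\zeta^2\rceil$. The resulting polynomials $P^*$ and $Q^*$ each have expected supremum error at most $2B\zeta$.

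Output $G=\Theta(P^*,Q^*)$. Since $\Theta$ is Lipschitz, some $\zeta=\Omega_\gamma(\eta/B)$ suffices. ■

### 5.3 The algorithm

Let $\mathcal A$ be the given $(\epsilon_1,\epsilon_2)$-tester, and let $\lambda$ be as in Lemma 7.

> **Algorithm 1: Non-adaptive simulation of $\mathcal A$**
>
> 1. If $n<n_0$, query all of $f$ and decide exactly.
> 2. Set $m=\lceil57600^3(2qK\lambda)^8\rceil$.
> 3. Run Lemma 9 with $\eta=1/(200qK)$, obtaining $G$.
> 4. Accept with probability $\mathrm{acc}(G)$.

**Proof of Theorem 1:** The algorithm is non-adaptive. Since $m=O_{\delta,\gamma}(q^8)$, it makes $O_{\delta,\gamma}(1)\cdot q^{O(D)}$ queries.

Assume $n\ge n_0$. By (4), the acceptance probability is within $0.01$ of $\mathrm E[\mathrm{acc}(H\circ\varphi)]$. By Theorem 5, the latter is within $0.01$ of $\mathrm E[\mathrm{acc}(H\circ\sigma)]$. This last quantity is the probability that $\mathcal A$ accepts $\mathrm{Rnd}(H)\circ\sigma$.

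We claim that in both parts of the theorem, with probability at least $0.99$,
$$|\mathrm{dist}(\mathrm{Rnd}(H),\mathcal C)-\mathrm{dist}(f,\mathcal C)|\le6\gamma. \tag{8}$$
Suppose first that $\mathcal C$ is stable. Passing from $f$ to $Tf$ changes the distance by at most $\gamma$, by (2). Passing to $H$ changes it by at most $2\gamma$, by (1) and Lemma 7. Rounding changes it by at most $3\gamma$, by Lemma 2. If instead $f$ is stable, apply the same argument to the class $\{f\}$. It shows that $\mathrm{Rnd}(H)$ is within distance $6\gamma$ of $f$, which again implies (8).

Since $\mathcal C$ is symmetric, composing with $\sigma$ preserves the distance to $\mathcal C$. So if $\mathrm{dist}(f,\mathcal C)\le\epsilon_1-6\gamma$, then Algorithm 1 accepts with probability at least $2/3-0.03$. If $\mathrm{dist}(f,\mathcal C)>\epsilon_2+6\gamma$, it rejects with at least that probability. A majority vote over a constant number of independent runs raises this to $2/3$. ■

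## 6 The Characterization and the Lower Bounds

### 6.1 Two distributions

Here we apply Theorem 5 to $Tf$ itself, which keeps all bounds polynomial in $1/\delta$ and $1/\gamma$. For Boolean $f$ define
$$f_{\mathrm{perm}}=\mathrm{Rnd}((Tf)\circ\sigma),\qquad f_{\mathrm{minor}}=\mathrm{Rnd}((Tf)\circ\varphi).$$
Let $m_0(q)=\lceil C_0\,q^8\gamma^{-16}\delta^{-4}\rceil$, where $C_0$ is a sufficiently large absolute constant. In particular, $m_0(q)\ge2n_0^2$.

**Lemma 10** *Let $\mathcal C$ be symmetric and $(\delta,\gamma)$-stable. Let $n\ge n_0$ and $m\ge m_0(q)$.*

1. *The probabilities that a $q$-query quantum algorithm accepts $f_{\mathrm{perm}}$ and $f_{\mathrm{minor}}$ differ by at most $0.01$.*
2. *With probability at least $0.99$, $|\mathrm{dist}(f_{\mathrm{perm}},\mathcal C)-\mathrm{dist}(f,\mathcal C)|\le4\gamma$.*
3. *With probability at least $0.98$, $|\mathrm{dist}(f_{\mathrm{minor}},\mathcal C)-\mathrm{dist}(f\circ\varphi,\mathcal C)|\le5\gamma$.*

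**Proof:** Item 1 is Theorem 5 with $\lambda=\sqrt{2/\delta}$, from Lemma 1. Item 2 follows from symmetry, (2) and Lemma 2.

For Item 3, Lemma 3 and Markov's inequality give $\|(Tf)\circ\varphi-T(f\circ\varphi)\|_2\le2\gamma$ with probability at least $0.99$. In that case (1) and (2) show that the distances of $(Tf)\circ\varphi$ and of $f\circ\varphi$ to $\mathcal C$ differ by at most $2\gamma$. Lemma 2 accounts for the remaining $3\gamma$. ■

### 6.2 Proof of Theorem 2

For Part 1, take medians to obtain an estimator with $q'=O(q)$ queries and success probability $0.99$. Let $m=m_0(q')$. If $n<n_0$, then $\varphi$ is a signed permutation with probability at least $3/4$, and we are done.

Otherwise fix $f$. Let $\mathcal A$ run the estimator and accept when its output is within $\epsilon+4\gamma$ of the fixed number $\mathrm{dist}(f,\mathcal C)$. By Lemma 10, $\mathcal A$ accepts $f_{\mathrm{perm}}$ with probability at least $0.98$. Hence it accepts $f_{\mathrm{minor}}$ with probability at least $0.97$.

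With probability at least $0.97$, the output on $f_{\mathrm{minor}}$ is also within $\epsilon+5\gamma$ of $\mathrm{dist}(f\circ\varphi,\mathcal C)$. So with probability at least $0.94$,
$$|\mathrm{dist}(f\circ\varphi,\mathcal C)-\mathrm{dist}(f,\mathcal C)|\le2\epsilon+9\gamma .$$

For Part 2, let $m=m_{\mathcal C}(\epsilon)$, draw $\varphi$, and put $g=f\circ\varphi$. At most $(m+1)^D$ Fourier coefficients of $g$ of degree at most $D$ can be nonzero, and their positions are known. Estimate them all from $\lceil20(m+1)^D/\gamma^2\rceil$ uniform queries to $g$. With probability at least $0.95$, the squared errors sum to at most $\gamma^2$.

Multiply the estimate for $S$ by $\rho^{|S|}$, and let $u$ be the polynomial with these coefficients. Then $\|u-Tg\|_2\le\gamma+\rho^D\le2\gamma$. By (1) and (2), $\mathrm{dist}(u,\mathcal C)$ is within $2\gamma$ of $\mathrm{dist}(g,\mathcal C)$. Outputting $\mathrm{dist}(u,\mathcal C)$ therefore succeeds with probability at least $0.75-0.05>2/3$. ■

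### 6.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3:** Consider a $q$-query tester, and suppose that $k\ge m_0(q)$. Then $n>k\ge n_0$. Apply Lemma 10 with $m=k$ and any $f\in\mathcal C$.

With probability at least $0.99$, $f_{\mathrm{perm}}$ is within distance $4\gamma$ of $\mathcal C$. So it is accepted with probability at least $2/3-0.01$.

The function $f\circ\varphi$ is a $k$-junta, and hence is $\epsilon$-far from $\mathcal C$. Thus $f_{\mathrm{minor}}$ is $(\epsilon-5\gamma)$-far from $\mathcal C$ with probability at least $0.98$. So it is accepted with probability at most $1/3+0.02$.

This contradicts Item 1 of Lemma 10. Hence $k<m_0(q)$, which is the stated bound. ■

**Proof of Theorem 4:** We use the observation of [18] that a tester whose individual queries are uniform is slightly tolerant.

Take a non-adaptive $q$-query tester and reduce its error to $0.1$, using $q'=O(q)$ queries. Multiply all its queries coordinatewise by one uniformly random sign vector. By symmetry it is still a tester, and now each query is uniform.

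Put $\gamma=\epsilon/(20q')$. A function within distance $4\gamma$ of $\mathcal C$ is accepted with probability at least $0.9-4\gamma q'\ge2/3$. Also $9\gamma<\epsilon$ and $\epsilon-5\gamma\ge\epsilon/2$. We therefore have a $(4\gamma,\epsilon-5\gamma)$-tester.

The class is $(\delta,\gamma)$-stable for $\delta=(\gamma/S)^{1/\alpha}$. Theorem 3 now gives
$$q^{3+1/(2\alpha)}=\Omega_{S,\alpha,\epsilon}(k^{1/8}).$$
Thus $q=\Omega_{S,\alpha,\epsilon}(k^{\alpha/(24\alpha+4)})$, and $24\alpha+4\le28$.

Finally, an adaptive classical $q$-query tester can be made non-adaptive with fewer than $2^q$ queries, by querying every node of its decision tree. This gives the second bound. ■
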